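# The Optimal Accuracy of Sampled Sobolev Boundary Losses on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

The physics-informed CNN of Zhou and Shi replaces the $\mathcal H^{2s-1/2}$ trace energy of the boundary residual by a sampled and truncated spectral loss. We determine how far this replacement can be improved. For Hölder residuals observed exactly at $m$ random boundary points, we prove lower and upper bounds on the best accuracy of any boundary loss. They match up to logarithms in every dimension, for every order $2s$, and for every smoothness above the trace index. The optimal rate is polynomially faster than that of the spectral loss at any cutoff, and than that of any loss on fixed nodes, including FFT grids. The exponent takes three forms. For two-dimensional domains it involves a staircase function of the smoothness, for three-dimensional domains it depends on nearly collinear triples of sample points, and in higher dimensions close pairs suffice. The lower bound rests on a fourth-moment estimate for polynomial interpolation at random points.

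## 1 Introduction

Physics-informed neural networks see a boundary condition through finitely many point values. Elliptic stability, however, requires a fractional Sobolev norm of the boundary residual. This paper determines how accurately that norm can be computed from randomly placed values.

Consider an elliptic problem of order $2s$ on a compact manifold $\mathcal M^d$ with boundary $\Sigma$, and put $q=d-1$ and $\beta=2s-\frac12$. Let $\sigma$ be the normalized surface measure and $(\lambda_k,\psi_k)$ the Laplace–Beltrami eigenpairs of $\Sigma$. The trace energy of the residual $e=u|_\Sigma-g$ is
$$
B(e)=\sigma e^2+\sum_{k\ge1}\lambda_k^\beta|\sigma(e\psi_k)|^2 .
$$
Zhou and Shi [1] train with
$$
\widehat B_K(e)=\sigma_m e^2+\sum_{k\le K}\lambda_k^\beta|\sigma_m(e\psi_k)|^2 ,
$$
where $\sigma_m$ is the empirical measure of the boundary sample. Their error decomposition [1, Theorem 4] pays for this substitution with a truncation tail $\tau_K$, a generalization gap, and terms proportional to $\Gamma_K/m$, where $\Gamma_K=\|\sum_{k\le K}\lambda_k^\beta\psi_k^2\|_\infty$. We ask how much of the discrepancy between $\widehat B_K$ and $B$ belongs to this particular loss, and how much is forced by sampling.

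Our main result, Theorem 1, identifies the optimal root-mean-square error over the unit ball of $C^r(\Sigma)$ as $m^{-\alpha}$, up to logarithms, with an explicit $\alpha$. Theorem 2 shows that neither the spectral loss nor any loss on fixed nodes attains it. For second-order equations and $r=2$, the exponents are as follows; larger is better.

| $d$ | Spectral loss, best $K$ | Any fixed nodes | Optimal exponent $\alpha$ |
|---|---|---|---|
| 2 | $\le 1/5$ | $\le 1$ | $3/2$ |
| 3 | $\le 1/6$ | $\le 1/2$ | $7/10$ |
| 4 | $\le 1/7$ | $\le 1/3$ | $10/21$ |

Consistent PINNs [2] use discrete norms that control the continuous ones up to constants and an optimal recovery error. We study the value of the energy itself. In density and white-noise models, this is the classical quadratic functional problem [3, 4], whose exponent is $\min\{\frac12,\frac{4(r-\beta)}{4r+q}\}$. With exact values, the exponent $\frac rq+\frac12$ is known for integrals [5] and for moments $\int e^k$ [6]. These functionals contain no derivatives. The trace energy is sensitive to oscillations much finer than the typical sample spacing, and only unusually close sample points can detect them.

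Close pairs play a related role in variance estimation under random design. See Shen, Gao, Witten and Han [7], and the recent work [8, 9] on smoother regression functions. In those problems the quantity of interest is observation noise. Here there is no noise, and the only thing that can hide a fine oscillation is the rest of the unknown function. I am not aware of an earlier determination of the rate in this setting.

Several ingredients are borrowed: control variates from [5, 6], local U-statistics from [7], squared divided differences from [10], and the second-moment method for Gaussian mixtures from [11]. The main new step is Lemma 3, which limits how often random points interpolate badly, and thereby shows that larger clusters give no further gain when $d\ge3$. Its algebraic core is the classical uniqueness argument for rational interpolation.

Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

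## 2 Preliminaries

### 2.1 Assumptions on Manifolds

Let $\mathcal M^d$, $d\ge2$, be a smooth compact connected Riemannian manifold with nonempty smooth boundary $\Sigma$, possibly disconnected. Let $\Delta\ge0$ be the Laplace–Beltrami operator of $\Sigma$, with eigenfunctions $\psi_k$ orthonormal in $L^2(\sigma)$. Fix an integer $s\ge1$ and a real number $r>\beta$.

The space $C^r(\Sigma)$ is defined in a fixed finite atlas: derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r-\lceil r\rceil+1$. Its unit ball is denoted by $\mathcal C^r$.

### 2.2 Boundary Losses

Let $Y_1,\dots,Y_m$ be independent with law $\sigma$. A *boundary loss* is any measurable function $\widehat B$ of the data $(Y_j,e(Y_j))_{j\le m}$. The best possible accuracy is
$$
R_m=\inf_{\widehat B}\ \sup_{e\in\mathcal C^r}\big(\mathbb E|\widehat B-B(e)|^2\big)^{1/2}.
$$
For a ball of radius $M$, this quantity is multiplied by $M^2$. Knowing the network $u$ everywhere does not avoid the lower bounds below, since one may take $u=0$ and $g=-e$.

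## 3 Main Results

Define
$$
\kappa=\begin{cases}
\min\{\lceil r\rceil,\ 4r-3\lceil r\rceil+3\},&q=1,\\
\min\{4r-2,\ \max(r+3,\,4r-3)\},&q=2,\\
4r+q-4,&q\ge3,
\end{cases}
$$
and
$$
\alpha=\min\Big\{\frac{2(r-\beta)}q+\frac{2(r-\beta)}\kappa,\quad \frac{2(r-\beta)}q+\frac12,\quad \frac rq+\frac12\Big\}.
$$

**Theorem 1.** *There is $C=C(\Sigma,s,r)$ such that, for all large $m$,*
$$
m^{-\alpha}(\log m)^{-C}\le R_m\le m^{-\alpha}(\log m)^{C}.
$$

**Remark 1.** The first term in $\alpha$ corresponds to the energy carried at the length scale $m^{-1/q-1/\kappa}$, polynomially below the sample spacing. The optimal loss reaches this scale with clusters of $\lceil r\rceil$ or $\lceil r\rceil+1$ points when $q=1$. It uses nearly collinear triples when $q=2$ and $r>5/3$, and pairs otherwise.

**Remark 2.** For second-order equations on surfaces, the setting of the experiments in [1], the exponent is
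$$
\alpha=\min\{3r-\tfrac92,\ 2r-\tfrac52,\ r+\tfrac12\}.
$$

The next theorem treats the two discretizations in [1]: random points in the analysis, and equidistant points in the implementation.

**Theorem 2.** *The following hold for all large $m$.*

*(a) For every cutoff $K$,*
$$
\sup_{e\in\mathcal C^r}|\mathbb E\widehat B_K(e)-B(e)|\gtrsim m^{-2(r-\beta)/(2r+q)}.
$$

*(b) Every loss that uses $m$ fixed nodes has worst-case error $\gtrsim m^{-\min\{2(r-\beta),\,r\}/q}$ on $\mathcal C^r$.*

*(c) Consider the Laplace equation with zero boundary data, so that $s=1$ and $u^*=0$. If $K\le m$ and $\lambda_K>0$, there is a class $\mathcal F$ of two harmonic functions, with zero truncation tail and $\min_{u\in\mathcal F}B(u|_\Sigma)\le1$, whose empirical minimizer satisfies*
$$
\mathbb P\big(\|\widehat u-u^*\|^2_{\mathcal H^2(\mathcal M^d)}\ge c\,\Gamma_K/m\big)\ge c .
$$
*Here $c>0$ does not depend on $m$ or $K$.*

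**Remark 3.** The exponents in (a) and (b) are strictly smaller than $\alpha$. The proof of [1, Theorem 4] applies to any bounded hypothesis class. Part (c) shows that, in this generality, the minimizer of the spectral loss can really lose the factor $\Gamma_K/m$.

## 4 Conclusion

The best accuracy of a randomly sampled trace energy is $m^{-\alpha}$ up to logarithms, and no choice of cutoff brings the spectral loss close to it. The result concerns the value of the energy for a given residual, as needed for validation and a posteriori error estimation. It does not give a uniform bound over a network class or a convergence rate for training. The optimal loss also uses the value of $r$ and is not designed for speed. Adaptation to $r$ and the exact logarithmic factors remain open.

# Appendix

## A Notations and standard facts

We write $\lesssim$ for inequalities up to constants depending on the geometry, $s$ and $r$. We write $\lessapprox$ when a power of $\log m$, with the same dependence, is also allowed. Throughout, $m$ is large, and $B(\cdot,\cdot)$ is the bilinear form of $B$.

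**(F1)** Mollification in charts gives linear maps $M_h:C^r\to C^\infty$, $0<h\le1$, with
$$
\|e-M_he\|_{C^a}\lesssim h^{r-a}\|e\|_{C^r}\ \ (0\le a\le r),\qquad
\|M_he\|_{C^a}\lesssim h^{-(a-r)_+}\|e\|_{C^r}\ \ (a\ge0).
$$

**(F2)** If $e$ vanishes on a $\delta$-dense set and $\delta$ is small, then $\|e\|_{C^a}\lesssim\delta^{r-a}\|e\|_{C^r}$ for $0\le a\le r$. This follows from local polynomial reproduction [12, Chapter 3] and interpolation of norms.

**(F3)** Let $\Phi$ be an even Schwartz function with compactly supported Fourier transform. Let $\Phi_0$ be the radial profile of the inverse Fourier transform of $\Phi(|\xi|)$ on $\mathbb R^q$. For $h\le1$, the kernel $k_h$ of $\Phi(h\sqrt\Delta)$ with respect to Riemannian volume is supported where $\operatorname{dist}(x,y)\lesssim h$, and
$$
k_h(x,y)=h^{-q}\big[\Phi_0(\operatorname{dist}(x,y)/h)+O(h)\big].
$$
These follow from finite propagation speed [13] and semiclassical functional calculus [14, Chapter 14]. For $h\ge1$, the eigenfunction expansion shows that $k_h$ is uniformly bounded.

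**(F4)** The heat kernel at time $v\le1$ is nonnegative, and is $\gtrsim v^{-q/2}$ where $\operatorname{dist}(x,y)\le\sqrt v$ [15]. Nonnegativity holds at all times.

**(F5)** Positive eigenvalues satisfy $\lambda_k\asymp k^{2/q}$, and $\sum_{k\le K}\psi_k^2\lesssim K$ [16].

**(F6)** Suppose smooth functions $f_i$ have boundedly overlapping supports of diameter $\lesssim\rho\le1$, and $\|f_i\|_{C^j}\lesssim_j\rho^{r-j}$ for all integers $j\ge0$. Interpolation between integer orders gives
$$
\Big\|\sum\xi_if_i\Big\|_{C^r}\lesssim\|\xi\|_\infty,\qquad
B\Big(\sum\xi_if_i\Big)\lesssim\rho^{2(r-\beta)+q}\|\xi\|_2^2 .
$$

## B Supplement for the lower bound

Identify a coordinate patch of $\Sigma$ with $[-2,3]^q$. Let $\mathcal D_h$ be the dyadic cubes $I=x_I+h[0,1)^q$ in $[0,1)^q$, and let $3I$ be the concentric cube of triple side. Fix nonzero, nonnegative $\phi^1,\phi^2\in C_c^\infty((0,1)^q)$ with disjoint supports, and put
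$$
\phi_I^j(x)=h^r\phi^j\big((x-x_I)/h\big),\qquad \phi_I^\pm=\phi_I^1\pm\phi_I^2 .
$$
The letter $c_*$ denotes a constant small enough that the functions it multiplies lie in $\mathcal C^r$, by (F6).

**Lemma 1.** *For small $h$ and $I\in\mathcal D_h$, we have $B(\phi_I^1,\phi_I^2)\gtrsim h^{2(r-\beta)+q}$.*

*Proof.* By scaling,
$$
\lambda^\beta=c_\beta\int_0^\infty\Big(e^{-v\lambda}-\sum_{j<2s}\frac{(-v\lambda)^j}{j!}\Big)\frac{dv}{v^{\beta+1}} .
$$
Here $c_\beta>0$, because the Taylor remainder has even order. Integer powers of $\Delta$ are local and the supports are disjoint, so
$$
B(\phi_I^1,\phi_I^2)=c_\beta\int_0^\infty\langle e^{-v\Delta}\phi_I^1,\phi_I^2\rangle\, v^{-\beta-1}dv .
$$
By (F4), the integrand is nonnegative, and a range $v\in[Ch^2,2Ch^2]$ contributes $\gtrsim h^{-2\beta-q}h^{2r+2q}$. ∎

### B.1 Proof of the lower bound in Theorem 1

**Step 1: the last two terms in $\alpha$.** Take $mh^q\asymp1$ and
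$$
e=c_*\Big(1+\sum_{I\in\mathcal D_h}(\varepsilon_I\phi_I^1+\varepsilon_I'\phi_I^2)\Big),
$$
with independent uniform signs. In the expansion of $B(e)$ in products of signs, $\varepsilon_I$ has coefficient $2c_*^2\sigma\phi_I^1\gtrsim h^{r+q}$. By Lemma 1, $\varepsilon_I\varepsilon_I'$ has coefficient $\gtrsim h^{2(r-\beta)+q}$.

Condition on the sample points. If $I$ contains none of them, the loss does not depend on its signs, so both coefficients survive in $B(e)-\widehat B$. The expected number of empty cubes is $\gtrsim m$. Parseval's identity gives
$$
R_m^2\gtrsim m^{-1}\big(h^{2r}+h^{4(r-\beta)}\big).
$$

It remains to treat the first term in $\alpha$, and we may assume $4(r-\beta)<\kappa$.

**Step 2: two priors.** Take dyadic $\delta$ and $t$ with
$$
m\delta^q\asymp1,\qquad mt^\kappa\asymp(\log m)^{-A},
$$
where $A$ is fixed in Step 4. Put $h=t\delta$ and $n=\lceil\kappa\rceil$. Fix $\chi\in C_c^\infty((-1,2)^q)$ equal to $1$ on $[0,1]^q$. For dyadic $\rho\in[h,\delta]$, $J\in\mathcal D_\rho$ and $|\nu|\le n$, define the atom
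$$
f_{J,\nu}(x)=\rho^r\chi(y)\,y^\nu,\qquad y=(x-x_J)/\rho .
$$
Let $T\xi=\sum\xi_{J,\nu}f_{J,\nu}$. With $\xi$ standard Gaussian and independent uniform signs $\varepsilon_I$, set
$$
e^\pm=T\xi+\sum_{I\in\mathcal D_h}\varepsilon_I\phi_I^\pm .
$$
There are $O(\log m)$ scales and polynomially many atoms. By (F6), $\|e^\pm\|_{C^r}\le\log^2m$ with probability $1-o(1)$.

**Step 3: the energies are separated.** Lemma 1 gives
$$
\mathbb EB(e^+)-\mathbb EB(e^-)=4\sum_IB(\phi_I^1,\phi_I^2)\gtrsim h^{2(r-\beta)} .
$$
Let $S$ map $(\xi,\varepsilon)$ to $e^\pm$ in the Hilbert space with squared norm $B$. The variance formula for quadratic forms gives $\operatorname{Var}B(e^\pm)\le2\|SS^*\|_{\rm HS}^2$.

Split $SS^*=\sum_\rho S_\rho S_\rho^*$ by scale. By (F6), each summand has rank $\lesssim\rho^{-q}$ and norm $\lesssim\rho^{2(r-\beta)+q}$. The standard deviation of $B(e^\pm)$ is therefore
$$
\lesssim\sum_\rho\rho^{2(r-\beta)+q/2}\lesssim\delta^{2(r-\beta)}m^{-1/2}=o\big(h^{2(r-\beta)}\big),
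$$
where the last step uses $4(r-\beta)<\kappa$.

**Step 4: the data are indistinguishable.** Call $I\in\mathcal D_h$ *crowded* if it contains at least two sample points. For such $I$, let $v_I^\pm$ be a shortest coefficient vector that is supported on the atoms of a single cube $J\supseteq I$ and satisfies $Tv_I^\pm=\phi_I^\pm$ at every sample point. Put $\epsilon_I=\max_\pm\|v_I^\pm\|_2$, with value $\infty$ if no such vector exists. The following lemma is proved in B.2.

**Lemma 2.** *Uniformly for dyadic $t\in[1/m,1/2]$,*
$$
\mathbb E\sum_{I\ \mathrm{crowded}}\min(1,\epsilon_I^4)\lessapprox mt^\kappa .
$$

Choose $A$ large. By Markov's inequality and a binomial tail bound, with probability $1-o(1)$ the sample points have two properties:

- $\sum_{I\ \rm crowded}\epsilon_I^4\le(\log m)^{-2}$;
- every cube of $\mathcal D_\delta$ contains at most $\log m$ of them.

Fix such points and one of the two signs. Let $G$ be the Gram matrix of the vectors $v_I^\pm$. Its entry for $I,I'$ vanishes unless they lie in the same cube of $\mathcal D_\delta$. Hence
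$$
\|G\|_{\rm HS}^2\le\log m\sum_{I\ \rm crowded}\epsilon_I^4\to0 .
$$
The $\chi^2$ divergence of the law of $\xi^\pm=\xi+\sum_{I\ \rm crowded}\varepsilon_Iv_I^\pm$ from that of $\xi$ is
$$
\mathbb E\,e^{\varepsilon^\top G\varepsilon'}-1\le\det(\mathrm{Id}-G^2)^{-1/2}-1\to0 .
$$
Here $\varepsilon'$ is an independent copy of $\varepsilon$. The inequality replaces both sign vectors by Gaussian vectors, using $\cosh x\le e^{x^2/2}$.

At the sample points,
$$
e^\pm=T\xi^\pm+\sum_{I\ \rm not\ crowded}\varepsilon_I\phi_I^\pm .
$$
The last sum is independent of $\xi^\pm$. Its sampled values have the same law for both signs, because $|\phi_I^+|=|\phi_I^-|$ and each cube is sampled at most once. Thus the total variation distance between the two data laws tends to zero.

**Step 5: conclusion.** Suppose a loss has worst-case error at most $c\,h^{2(r-\beta)}/\log^4m$. Apply it to $e^\pm/\log^2m$, multiply by $\log^4m$, and compare the result with the midpoint of the two means in Step 3. For small $c$, Chebyshev's inequality shows that this test errs with probability at most $1/4$ under each prior. This contradicts Step 4. Therefore
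$$
R_m\gtrapprox h^{2(r-\beta)}\gtrapprox m^{-2(r-\beta)(1/q+1/\kappa)} .\qquad∎
$$

### B.2 Interpolation at random points

For $q\ge2$, put $\gamma=3$ if $q=2$, and $\gamma=4-q$ otherwise. Let $2\le k\le n$ and $0<\tau\le1$.

For distinct points $X=(X_1,\dots,X_k)$ in $[-1,2]^q$, let $N(X)$ be the least number with the following property. Every $\phi$ with $|\phi|\le1$ and $\operatorname{Lip}\phi\le1/\tau$ is interpolated on $X$ by a polynomial of degree at most $n$ whose coefficient vector has Euclidean norm at most $N(X)$. Let $\mathcal X_\tau$ be the set of configurations in which some two points are within distance $\sqrt q\,\tau$.

**Lemma 3.** *For $q\ge2$,*
$$
\int_{\mathcal X_\tau}\min\big(1,\tau^{4r}N(X)^4\big)\,dX\lesssim\tau^{4r-\gamma}\log^k(2/\tau).
$$

*Proof.* We have $|\mathcal X_\tau|\lesssim\tau^q$. If $k=2$, then $N\lesssim1/\tau$ and the claim follows.

Let $k\ge3$ and $\eta=(\tau/2)^{4r-\gamma}$. Discard the configurations with two points closer than $\eta$; their measure is $O(\eta)$. For the remaining configurations we prove
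$$
|\{X\in\mathcal X_\tau:N(X)>\mu\}|\lesssim\mu^{-4}\tau^{-\gamma}\log^{k-2}(1/\eta),\qquad\mu\ge2. \tag{1}
$$
Integrating (1) against $4\tau^{4r}\mu^3d\mu$ up to $\tau^{-r}$ gives the lemma, since the levels $\mu\le2$ contribute $O(\tau^{4r+q})$.

*Two large weights.* By duality, $N(X)>\mu$ gives an admissible $\phi$ and a vector $a\in\mathbb R^k$ with
$$
\Big|\sum_ia_iX_i^\nu\Big|\le1\quad(|\nu|\le n) \tag{2}
$$
and $|\sum_i a_i\phi(X_i)|>\mu$. Relabel so that $|a_1|$ is largest. Then $|\sum_i a_i(\phi(X_i)-\phi(X_1))|\ge\mu/2$. After relabeling again,
$$
|a_1|\ge|a_2|\gtrsim\mu\max\big(1,\tau/|X_1-X_2|\big).
$$

The directions nearly orthogonal to one of the differences $X_i-X_l$ cover only a small part of the sphere. Hence, in one of a fixed finite family of orthonormal frames, the coordinates $X_i=(x_i,y_i,z_i)\in\mathbb R\times\mathbb R\times\mathbb R^{q-2}$ satisfy
$$
|X_i-X_l|\lesssim|x_i-x_l|\quad\text{for all }i,l. \tag{3}
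$$
Put
$$
b=|x_1-x_2|,\qquad D_l=|x_l-x_1|+|x_l-x_2|,\qquad \pi_j=\prod_{l\ge3}|x_j-x_l|\quad(j=1,2).
$$
Label the other points so that $D_3\le D_l$ for $l\ge3$.

There are finitely many frames and labelings, so we may fix one of each. It suffices to measure the set $\mathcal E$ of remaining configurations that satisfy (3), have this labeling, and admit a vector $a$ obeying (2) with
$$
|a_1|,|a_2|\ge\Lambda:=c\mu\max(1,\tau/b).
$$

*The points lie on a rational curve.* For such $X$ and $a$, define
$$
U(\zeta)=\sum_ia_i\prod_{l\ne i}(\zeta-x_l),\qquad V(\zeta)=\sum_ia_iy_i\prod_{l\ne i}(\zeta-x_l).
$$
Let $f(\zeta)=\prod_l(\zeta-x_l)$. The $i$th product above is the value at $x=x_i$ of $(f(\zeta)-f(x))/(\zeta-x)$, a polynomial of degree $k-1$ with bounded coefficients. By (2), $U$ and $V$ therefore have bounded coefficients, however large $a$ is. Moreover,
$$
V(x_i)=y_iU(x_i),\qquad |U(x_j)|\ge\Lambda b\pi_j\quad(j=1,2).
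$$

Take two members of $\mathcal E$ that differ only in $(y_1,y_2)$, and mark the second with tildes. The polynomial $P=U\widetilde V-\widetilde UV$ has bounded degree and coefficients, and
$$
P(x_i)=U(x_i)\widetilde U(x_i)(\tilde y_i-y_i).
$$
It vanishes at $x_3,\dots,x_k$. Thus $|P(x_2)|\lesssim\pi_2$, and
$$
|\tilde y_2-y_2|\lesssim(\Lambda^2b^2\pi_2)^{-1}.
$$
If also $\tilde y_2=y_2$, then $|P(x_1)|\lesssim b\pi_1$, and
$$
|\tilde y_1-y_1|\lesssim(\Lambda^2b\pi_1)^{-1}.
$$
Every $(y_1,y_2)$-section of $\mathcal E$ therefore has area $\lesssim\Lambda^{-4}b^{-3}(\pi_1\pi_2)^{-1}$.

*Integration.* Fix $x_1,\dots,x_k$. By (3), $|y_l-y_3|\lesssim D_l$ for $l\ge4$.

Consider any one of the last $q-2$ coordinates. Its $k$ values range over a set of measure $\lesssim\min(bD_3,\tau)$. The first bound comes from (3) for the pairs $(1,2)$ and $(1,3)$, and the second from the definition of $\mathcal X_\tau$. The fiber of $\mathcal E$ over $(x_1,\dots,x_k)$ thus has measure
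$$
\lesssim\Lambda^{-4}b^{-3}\,\frac{\min(bD_3,\tau)^{q-2}}{D_3}\prod_{l\ge3}\Big(\frac1{|x_l-x_1|}+\frac1{|x_l-x_2|}\Big).
$$
The middle fraction is at most $b^{-1}$ if $q=2$, and at most $b\tau^{q-3}$ if $q\ge3$. Each factor in the product integrates in $x_l$ to $O(\log(1/\eta))$. The remaining integrals in the two cases are
$$
\int_0^\infty\min(1,b/\tau)^4b^{-4}db\lesssim\tau^{-3},\qquad
\tau^{q-3}\int_0^\infty\min(1,b/\tau)^4b^{-2}db\lesssim\tau^{q-4}.
$$
This proves (1). ∎

*Proof of Lemma 2.* Let $J\supseteq I$ have side $\rho\in[h,\delta]$. Suppose polynomials $P^\pm$ of degree at most $n$ agree with $\phi_I^\pm$ at the sample points in $3J$. Multiplying them by the cutoff of $J$ gives agreement at every sample point. Hence
$$
\epsilon_I\lesssim\rho^{-r}\max_\pm\sup_{3J}|P^\pm|. \tag{4}
$$

Let $t_j\delta$ be the smallest side in $[h,\delta]$ of an ancestor $J\supseteq I$ for which $3J$ contains at least $j$ sample points. Put $t_j=1$ if there is none. A crowded cube has $t_1=t_2=t$. If $t_{k+1}>t$, the tripled ancestor of side $t_{k+1}\delta/2$ contains at most $k$ points.

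By a union bound over distinct sample points, prescribed values of $t_1,\dots,t_k$ have probability $\lesssim\prod_jt_j^q$. There are $\lessapprox1$ such lists for bounded $k$, and $\asymp mt^{-q}$ cubes $I$.

*Case 1: $q=1$.* Here $n=\lceil r\rceil$. We claim
$$
\min(1,\epsilon_I)\lesssim(t/t_{n+1})^r\prod_{j=2}^n\frac{t_{n+1}}{t_j}. \tag{5}
$$
This is trivial if $t_{n+1}=t$. Otherwise take $J$ of side $\rho=t_{n+1}\delta/2$, and list the sample points $y_j\in3J$ in the order in which they enter the tripled ancestors.

Let $\Pi(x)=\prod(y_j-x)/(y_j-x_I)$, where the product runs over the points outside $3I$. These satisfy $\operatorname{dist}(y_j,I)\ge t_j\delta/2\ge h$. So the $l$th derivative of $\phi_I^\pm/\Pi$, extended by zero, is $O(h^{r-l})$. Its Newton interpolant at the $k_0$ points in $3I$ is therefore $O(h^r(\rho/h)^{k_0-1})$ on $3J$. Multiplying by $\Pi$ and applying (4) proves (5).

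The expected contribution of one cube is thus
$$
\lessapprox\max\ t^{4r+1}\,t_{n+1}^{4(n-r)-3}\prod_{j=2}^nt_j^{-3}\ \le\ t\max\big(t^{4r-3n+3},t^n\big)=t^{1+\kappa}.
$$

*Case 2: $q=2$ and $r<2$.* Let $y_1,y_2$ be sample points in $I$. If $t_3<1$, let $y_3$ be a further point in the tripled ancestor of side $t_3\delta$, and let $\theta$ be the angle of their triangle at $y_1$.

Affine interpolation of $\phi_I^\pm$ is possible with gradient $O(h^{r-1})$ at the two points, and with gradient $O(h^{r-1}/|\sin\theta|)$ at the three points. By (4),
$$
\min(1,\epsilon_I)\lesssim\min\big\{(t/t_3)^{r-1},\ (t/t_4)^{r-1}/|\sin\theta|\big\}.
$$
When $t_3=1$, only the first bound is used. When $t_4=t_3$, the second follows from the first.

In the union bound, integrate $y_2$ in polar coordinates about $y_1$, and use $\int\min(a,b/|\sin\theta|)^4d\theta\lesssim a^3b$. One cube contributes
$$
\lessapprox\max\ t^{4r}\,t_3^{5-3r}\,t_4^{3-r}\ \le\ t^2\max\big(t^{4r-2},t^{r+3}\big)=t^{2+\kappa}.
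$$

*Case 3: $q=2$ and $r\ge2$, or $q\ge3$.* Now $\kappa=4r-\gamma$. The expected number of cubes with $t_{n+1}=t$ is $\lesssim mt^{qn}\le mt^\kappa$.

If $t_{n+1}=a>t$, take the ancestor $J$ of side $a\delta/2$ and put $\tau=2t/a$. After rescaling, the $k\le n$ points in $3J$ form a configuration $X\in\mathcal X_\tau$, and $\epsilon_I\lesssim\tau^rN(X)$. Each such $J$ serves at most $n$ crowded cubes. If $a<1$, the tripled parent of $J$ also contains at least $n+1-k$ further points.

A union bound over these points and Lemma 3 bound the contribution of the scale $a$, up to logarithms, by
$$
ma^{-q}\cdot a^{q(n+1)}\cdot(t/a)^\kappa\le mt^\kappa .
$$
For $a=1$, the same bound holds without the further points. Summing over dyadic $a$ completes the proof. ∎

## C Supplement for the upper bound

We use the following bound for U-statistics. Suppose $H(x_0,\dots,x_p)$ is supported on tuples of diameter $\lesssim h\le1$, with $\|H\|_1\lesssim a$ and $\|H\|_\infty\lesssim ah^{-qp}/\vartheta$. Its average over ordered tuples of distinct points from a sample of size $\asymp m$ is unbiased for $\int H\,d\sigma^{p+1}$, and has variance
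$$
\lesssim\frac{a^2}{m\vartheta}\big(1+(mh^q)^{-p}\big). \tag{6}
$$
Indeed, a fraction $O(m^{-j})$ of the pairs of tuples share $j$ points. The conditional expectation $H_j$ given $j$ of the variables satisfies $\|H_j\|_2^2\le\|H\|_1\|H_j\|_\infty\lesssim a^2h^{-q(j-1)}/\vartheta$. Apply Cauchy–Schwarz and sum over $1\le j\le p+1$.

*Proof of the upper bound in Theorem 1.*

**Step 1: a control variate.** Split the sample into two halves, and now let $\delta=C(\log m/m)^{1/q}$. For large $C$, the first half is $\delta$-dense except with probability at most $m^{-2\alpha}$. On that exceptional event we output zero, which is sufficient because $B$ is bounded on $\mathcal C^r$.

Otherwise, condition on the first half. Let $e_1$ be the member of $\mathcal C^r$ of least $L^2$ norm that matches its data. Put $e_0=M_\delta e_1$ and $w=e-e_0$. By (F1) and (F2),
$$
\|w\|_{C^a}\lesssim\delta^{r-a}\quad(0\le a\le r),\qquad\|\Delta^\beta e_0\|_2\lesssim1+\delta^{r-2\beta}.
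$$
Write $Q(w)=\|\Delta^{\beta/2}w\|_2^2$. Then
$$
B(e)=B(e_0)+\sigma\big[2w(e_0+\Delta^\beta e_0)+w^2\big]+Q(w).
$$
The first term is known. Averaging over the second half estimates the middle term with error $\lesssim m^{-1/2}(\delta^r+\delta^{2(r-\beta)})\lessapprox m^{-\alpha}$. It remains to estimate $Q(w)$.

**Step 2: decomposition by scale.** Choose an order $p$ from the following table, where $\bar p=\min(p,r)$, so that the last column is smallest. That minimum equals $\kappa$.

| Case | $\vartheta$ at scale $h=t\delta$ | Exponent |
|---|---|---|
| $p=1$ | $1$ | $q+4(r-1)$ |
| $q=1,\ 1\le p\le\lceil r\rceil$ | $1$ | $p+4(r-\bar p)$ |
| $q=p=2$ | $t^{\bar p-1}$ | $3+\bar p+4(r-\bar p)$ |

For $0=z_0<\dots<z_p=1$, let $c_j=\prod_{l\ne j}(z_j-z_l)^{-1}$. These weights annihilate polynomials of degree below $p$. The rational function
$$
\Xi(z)=\sum_{j<l}c_jc_l(z_l-z_j)^{2\beta}
$$
is not identically zero. Indeed, $2\beta$ is odd, so exchanging $z_0$ and $z_1$ changes the sign of the $(0,1)$ term and only permutes the others.

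By homogeneity and translation invariance, we can choose a small closed box of shapes $(z_1,\dots,z_{p-1})$ on which the nodes stay separated and $\Xi$ has a strict constant sign. Let $\mathbb E_z$ denote the average over this box. For $p=1$ there is a single shape.

Fix an integer $\ell>r$ and a nonzero real radial $\chi_0\in C_c^\infty(\mathbb R^q)$. Define $W\in C_c^\infty(\mathbb R^q)$ by $\widehat W(\xi)=c|\xi|^{2\ell}\widehat\chi_0(\xi)^2$, and put
$$
\Phi(|\xi|)=\mathbb E_z\int W(v)\Big|\sum_jc_je^{iz_j\xi\cdot v}\Big|^2dv
=\mathbb E_z\sum_{j\ne l}c_jc_l\widehat W\big((z_j-z_l)\xi\big).
$$
Then (F3) applies and $|\Phi(x)|\lesssim\min(1,x^{2\ell})$. With $W_a=a^{-q}W(\cdot/a)$, and radial functions identified with their profiles,
$$
\Phi_0=\mathbb E_z\sum_{j\ne l}c_jc_lW_{|z_j-z_l|}. \tag{7}
$$
Since $\mathbb E_z\Xi\ne0$ and $\widehat W$ has one sign, we may choose $c$ so that $\int_0^\infty\Phi(x)x^{-2\beta-1}dx=1$. The spectral theorem gives
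$$
Q(w)=\int_0^\infty E_h\,\frac{dh}{h^{2\beta+1}},\qquad E_h=\langle\Phi(h\sqrt\Delta)w,w\rangle .
$$
For $h\le1$, (F1) gives
$$
|E_h|\lesssim\|w-M_hw\|_2^2+h^{2\ell}\|M_hw\|_{\mathcal H^\ell}^2\lesssim h^{2r}. \tag{8}
$$
Also, since $\Phi(0)=0$,
$$
E_h=-\tfrac12\iint k_h(x,y)\big(w(x)-w(y)\big)^2\,d\mathrm{vol}(y)\,d\sigma(x). \tag{9}
$$
For $h\ge\delta$, (9) and (6) give an unbiased estimator $\widehat E_h$ with standard deviation $\lesssim\delta^{2r}m^{-1/2}$.

**Step 3: scales below the spacing.** Let $h=t\delta$ with $m^{-1/\kappa}\le t\le1$, and put $\omega=\delta^rt^{\bar p}$. We construct an unbiased $\widehat E_h$ with standard deviation
$$
\lesssim\omega^2\big(m\vartheta t^{qp}\big)^{-1/2}=h^{2r}(mt^\kappa)^{-1/2}. \tag{10}
$$
Since $mh^q\ge t^q$, it suffices to express $E_h$ through kernels to which (6) applies with $a=\omega^2$.

*The case $p=1$.* Use (9). On the support of $k_h$, we have $|w(x)-w(y)|\lesssim\omega$.

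*The case $q=1$.* Each component of $\Sigma$ is a circle. Fourier expansion in arclength gives
$$
E_h=\mathbb E_z\iint W(v)\Big|\sum_jc_jw(x+hz_jv)\Big|^2dv\,d\sigma(x).
$$
By Taylor's theorem, the inner sum is $O(\omega|v|^{\bar p})$. The change of variables from $(x,v,z)$ to the $p+1$ points has Jacobian $h^p|v|^{p-1}$. Since $2\bar p\ge p-1$, the resulting kernel is $O(\omega^2h^{-p})$, as required.

*The case $q=p=2$.* For $v\in T_x\Sigma$ and $\theta$ uniform on $[-\vartheta,\vartheta]$, put
$$
x_0=x,\qquad x_1=\exp_x\big(h(z_1v+\theta v^\perp)\big),\qquad x_2=\exp_x(hv).
$$
If $\Sigma$ is not orientable, carry out this computation on its orientation cover. Define
$$
\widetilde E_h=\mathbb E_{z,\theta}\iint W(v)\Big|\sum_jc_jw(x_j)\Big|^2dv\,d\sigma(x).
$$
The inner sum is $\lesssim\omega|v|^{\bar p}+\delta^{r-1}h\vartheta|v|\lesssim\omega|v|$. The map from $(x,v,z_1,\theta)$ to the three points has Jacobian $\asymp h^4|v|^2$. Thus $\widetilde E_h$ has a three-point kernel with $\|H\|_1\lesssim\omega^2$ and $\|H\|_\infty\lesssim\omega^2h^{-4}/\vartheta$.

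We estimate the difference $E_h-\widetilde E_h$ with pairs. Since $\sum_j c_j=0$,
$$
\Big|\sum_jc_jw(x_j)\Big|^2=-\tfrac12\sum_{j\ne l}c_jc_l\big(w(x_j)-w(x_l)\big)^2 .
$$
Let $(\zeta_0,\zeta_1,\zeta_2)=(0,z_1+i\theta,1)$, and put
$$
a_{jl}=|\zeta_j-\zeta_l|=|z_j-z_l|+O(\vartheta^2).
$$
For fixed $z$ and $\theta$, the map $(x,hv)\mapsto(x_j,x_l)$ has the same differential along the zero section as in the plane. It is therefore a diffeomorphism near the zero section, with Jacobian $a_{jl}^2+O(h)$ and
$$
\operatorname{dist}(x_j,x_l)=a_{jl}h|v|+O(h^2).
$$
It carries $W(v)\,dv\,d\mathrm{vol}(x)$ to a measure with density $h^{-2}[W_{a_{jl}}(\operatorname{dist}/h)+O(h)]$.

Comparing with (7), (9) and (F3), we obtain
$$
E_h-\widetilde E_h=\iint k'_h(x,y)\big(w(x)-w(y)\big)^2d\sigma(x)\,d\sigma(y).
$$
Here $k'_h$ does not depend on $w$, is supported at distances $\lesssim h$, and satisfies $|k'_h|\lesssim h^{-2}(\vartheta^2+h)$.

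Since $\kappa>4$, we have $\delta\le t$, so $h\le t^2\le\vartheta^2$. The integrand is therefore $\lesssim\vartheta^2\delta^{2r-2}=\omega^2h^{-2}$. The sum of the three-point and two-point U-statistics is unbiased for $E_h$ and satisfies (10).

**Step 4: summation.** Put $h_*=\delta m^{-1/\kappa}$ and
$$
\widehat Q=\int_{h_*}^\infty\widehat E_h\,h^{-2\beta-1}dh .
$$
By (8), its bias is $O(h_*^{2(r-\beta)})$. By Minkowski's inequality, its standard deviation is
$$
\lesssim\int_{h_*}^\delta h^{2(r-\beta)}\big(m(h/\delta)^\kappa\big)^{-1/2}\frac{dh}h+\delta^{2(r-\beta)}m^{-1/2}.
$$
The integrand with respect to $dh/h$ is a power of $h$, so it is bounded by its endpoint values. The total error is
$$
\lessapprox h_*^{2(r-\beta)}+\delta^{2(r-\beta)}m^{-1/2}\lessapprox m^{-\alpha}.\qquad∎
$$

## D Supplement for the spectral loss

*Proof of Theorem 2.* Consider any collection of at least half the cubes of $\mathcal D_h$. Averaging over signs and using Lemma 1 gives a function $e_h=c_*\sum\varepsilon_I\phi_I^+\in\mathcal C^r$, supported on these cubes, with
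$$
\|e_h\|_\infty\lesssim h^r,\qquad B(e_h)\gtrsim h^{2(r-\beta)} .
$$

(a) Let $K_*=m^{q/(2r+q)}$. If $K\ge K_*$, then by (F5) the constant residual $c_*$ has bias
$$
\frac{c_*^2}m\sum_{k\le K}\lambda_k^\beta\gtrsim\frac{K_*^{1+2\beta/q}}m=m^{-2(r-\beta)/(2r+q)} .
$$
If $K<K_*$, then for every $e$,
$$
\mathbb E\widehat B_K(e)\le\|e\|_\infty^2\Big(1+\lambda_K^\beta+\frac1m\sum_{k\le K}\lambda_k^\beta\Big)\lesssim K_*^{2\beta/q}\|e\|_\infty^2 .
$$
Take $h\asymp cK_*^{-1/q}$ with $c$ small. Then $\mathbb E\widehat B_K(e_h)\le\frac12B(e_h)$, which gives the same bound.

(b) Take $2m\le h^{-q}\lesssim m$ and use the cubes containing no node. The residuals $e_h$ and $0$ give the same data, and their energies differ by $\gtrsim h^{2(r-\beta)}$. The residuals $c_*(1\pm\sum\phi_I^+)$ also give the same data, and their energies differ by $4c_*^2\sum\sigma\phi_I^+\gtrsim h^r$.

(c) Let $u_1=1$, and let $u_2$ be the harmonic extension of $a\sqrt{K/m}\,\psi_K$, where $a>0$ is a small constant. Both have zero interior residual and zero truncation tail, and $B(u_1|_\Sigma)=1$.

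The vector $\Psi=(\lambda_k^{\beta/2}\psi_k)_{k\le K}$ has mean zero. By (F5), $|\Psi|^2\le\Gamma_K$ and $\Gamma_K\asymp K\lambda_K^\beta\asymp\sigma|\Psi|^2$. Hence
$$
\mathbb E|\sigma_m\Psi|^2\asymp\Gamma_K/m,\qquad\mathbb E|\sigma_m\Psi|^4\le3\Gamma_K^2/m^2 .
$$
By the Paley–Zygmund inequality, $\widehat B_K(u_1|_\Sigma)\gtrsim\Gamma_K/m$ with probability bounded below. On the other hand, since $K\le m$,
$$
\mathbb E\widehat B_K(u_2|_\Sigma)\le a^2\frac Km\Big(1+\lambda_K^\beta+\frac{\Gamma_K}m\Big)\lesssim a^2\frac{\Gamma_K}m .
$$
For small $a$, Markov's inequality shows that $u_2$ is the unique empirical minimizer with probability bounded below. The trace theorem gives $\|u_2\|_{\mathcal H^2}^2\gtrsim B(u_2|_\Sigma)\gtrsim a^2\Gamma_K/m$. ∎
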